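# A Parametric Solution of the Large-$n$ Itzykson–Zuber Integral for Bounded Real Spectra

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Itzykson–Zuber integral is a generating function for monomial integrals over $U(n)$. Its leading exponential order at large $n$ is known to be the action of a fluid flow, but this action has been evaluated only for special spectra. We evaluate the limit in parametric form for all bounded real spectra. Every pair of limiting eigenvalue distributions can be generated from two auxiliary measures on a line, or on an ordered family of lines. The free energy is an explicit integral against these measures. If both distributions have finitely many atoms, and no proper partial sums of their masses coincide, it is an elementary function of the unique positive solution of a cubic matrix equation. For $U(n)$, the only facts used about the group are unitarity and the invariance of the Haar measure. The same formula holds for every Dyson index $\beta>0$.

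## I. INTRODUCTION

The integral
$$I_n(a,b)=\int (dU)\,\exp\Big(\theta n\sum_{i,j=1}^n a_ib_j|U_{ij}|^2\Big),\qquad a,b\in\mathbb R^n, \tag{1}$$
appears whenever two random matrices are coupled, as in two-dimensional gravity, induced gauge theory and matrix inference. We take $\theta=1$ for $U(n)$, and $\theta=\frac12,2$ for $O(n),Sp(n)$. The definition for general $\theta=\beta/2>0$ is recalled in Appendix A.

For $U(n)$, the Taylor coefficients of (1) are sums of the direct integrals of Aubert and Lam [1]. A determinant formula is available [2], but its cancellations hide the quantity of main interest [3], the free energy
$$F(\mu,\nu)=\lim_{n\to\infty}\frac{\log I_n(a,b)}{\theta n^2}. \tag{2}$$
Here and throughout, the entries of $a$ and $b$ are bounded uniformly in $n$, and their empirical distributions converge weakly to $\mu$ and $\nu$.

Matytsin [4] expressed $F$ through a one-dimensional Euler flow with initial density $\mu$ and final density $\nu$. This was made rigorous in [5], and extended to $\theta\ge\frac12$ in [6]. The flow has been found in special cases, such as two semicircle laws [7], a law and its free convolution with a semicircle [8], and certain two-level spectra [9]. For finitely many levels at strong coupling, it is described by a vector equilibrium problem [10]. For general spectra it is computed numerically [11].

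In this paper we obtain a formula for $F$ which covers all compactly supported $\mu$ and $\nu$ and contains no flow. The formula is parametric: $\mu$, $\nu$ and $F$ are all given by explicit integrals against auxiliary measures. Every choice of these measures gives an exactly solved case, and every pair $(\mu,\nu)$ is reached. To treat a prescribed pair one must still invert the parametrization, which for finite spectra is an algebraic problem.

We start from the invariant method of [1]. One unitarity sum and one rotation give a closed system of equations for $n!$ exchange integrals. This system is known for the Dunkl kernel [12], whose connection with unitary correlators is studied in [13]. Its solution at large $n$ draws on three further ideas:

- the commuting flows of the Gaudin model [14];
- the variational calculus of spectral curves [15], whose two coordinates appear as mutually inverse functions in [3,4];
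- the parametrization of Harnack curves and limit shapes by boundary data [16].

The results are stated in Sec. II, and tested there on two-level spectra. Sec. III reduces the integral to a finite-dimensional maximum, which is found in Sec. IV. Arbitrary spectra are treated in Sec. V.

## II. THE FORMULA AND A SIMPLE CASE

### A. Sheets and configurations

A *sheet* consists of two non-zero finite positive measures $s,r$ on $\mathbb R$ and two real constants $c,c'$. They determine two strictly increasing functions and a measure on the plane:
$$z(u)=c+\int\tanh(u-v)\,r(dv),\qquad w(v)=c'+\int\tanh(v-u)\,s(du),$$
$$\pi(du,dv)=\frac{s(du)\,r(dv)}{\cosh^2(u-v)}. \tag{3}$$

A *configuration* is a finite or countable, totally ordered family of sheets with three properties.

1. The measures $\pi$ have total mass 1.
2. The functions $z,w$ are uniformly bounded.
3. If one sheet precedes another, all values of $z$ on the first lie below all values of $z$ on the second, and likewise for $w$.

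Choose a sheet and a point $(u,v)$ on it at random according to $\pi$. The configuration *represents* $(\mu,\nu)$ if $z=z(u)$ has law $\mu$ and $w=w(v)$ has law $\nu$.

Let $(\tilde u,\tilde v)$, with values $\tilde z,\tilde w$, be a second, independent choice. If the two points lie on the same sheet, put
$$\kappa=\frac{\cosh(u-v)\cosh(\tilde u-\tilde v)}{\cosh(u-\tilde v)\cosh(\tilde u-v)},$$
and otherwise put $\kappa=0$. Let $G=(z-\tilde z)(w-\tilde w)/(1-\kappa)$. On a common sheet, the addition formulas give
$$G=D_r(u,\tilde u)\,D_s(v,\tilde v)\cosh(u-\tilde v)\cosh(\tilde u-v), \tag{4}$$
$$D_r(u,\tilde u)=\frac{z-\tilde z}{\sinh(u-\tilde u)}=\int\frac{r(dy)}{\cosh(u-y)\cosh(\tilde u-y)},$$
with $D_s$ defined similarly. Eq. (4) also defines $G$ when $\kappa=1$. Thus $G$ is always positive.

### B. Results

**Theorem 1.** *Let $\theta>0$, and let $\mu,\nu$ be compactly supported probability measures on $\mathbb R$.*

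*(a) Some configuration represents $(\mu,\nu)$.*

*(b) The limit (2) exists, and for every configuration representing $(\mu,\nu)$,*
$$F(\mu,\nu)=\mathbb E\left[zw-\frac34(1-\kappa)+\frac12\log\frac{1-\kappa}{(z-\tilde z)(w-\tilde w)}\right]. \tag{5}$$

*(c) Such a configuration has only one sheet if the distribution functions of $\mu$ and $\nu$ have no common value in $(0,1)$. The same is true if one of the measures is supported on an interval, with a density bounded away from zero on compact subsets of the interior.*

The configuration need not be unique, but by (b) the value of (5) is.

Now let $\mu$ have atoms $A_1<\dots<A_p$ with masses $\mu_i>0$, and let $\nu$ have atoms $B_1<\dots<B_q$ with masses $\nu_j>0$. We also write $A,B$ for the corresponding diagonal matrices. A $p\times q$ matrix $Q$ with non-negative entries is *admissible* if
$$\sum_jQ_{ij}^2=\mu_i,\qquad \sum_iQ_{ij}^2=\nu_j .$$
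A matrix $Q$ is *critical* if all its entries are positive and
$$QQ^TQ+AQB=fQ+Qg \tag{6}$$
for some diagonal matrices $f,g$. Put $S=QQ^T$, $R=Q^TQ$, and
$$T=\sum_{i,j}A_iB_jQ_{ij}^2,\qquad X={\rm Tr}\,S^2,$$
$$\mathcal L=\sum_{i,j}\mu_i\nu_j\log Q_{ij}-\frac12\sum_{i,k}\mu_i\mu_k\log S_{ik}-\frac12\sum_{j,l}\nu_j\nu_l\log R_{jl}.$$

**Theorem 2.** *For these finite spectra there is at most one admissible critical matrix. It exists if $\mu_1+\dots+\mu_i\ne\nu_1+\dots+\nu_j$ for all $1\le i<p$ and $1\le j<q$. Whenever it exists,*
$$F(\mu,\nu)=T-\tfrac34(1-X)+\mathcal L. \tag{7}$$

In that case $F$ is built from algebraic functions of the data and their logarithms.

### C. Two-level spectra

Let $\mu=\nu$ give mass $\frac12$ to each of $\pm\sqrt t$.

For $0<t<\frac12$, take one sheet with $c=c'=0$ and
$$s=r=\tfrac12\sqrt{1+2t}\,(\delta_\alpha+\delta_{-\alpha}),\qquad \cosh^22\alpha=\frac{1+2t}{1-2t}.$$
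Then $\mathbb E\,zw=2t^2$, $\mathbb E\,\kappa=1-2t^2$ and $\mathbb E\log G=0$. Hence $F=t^2/2$.

For $t\ge\frac12$, take two sheets with $s=r=\delta_0/\sqrt2$ and $c=c'=\pm\sqrt t$. The ordering condition is precisely $t\ge\frac12$. The pair $(\kappa,G)$ equals $(1,\frac12)$ or $(0,4t)$ with equal probability. Hence
$$F=t-\tfrac38-\tfrac14\log 2t .$$

These are the two phases familiar from the Gross–Witten model [17]. The example shows why more than one sheet must be allowed.

## III. REDUCTION TO A FINITE PROBLEM

### A. Relations from invariance and unitarity

Take the group $U(n)$, replace $a$ by $ta$ with $t\ge0$, and suppose at first that the $a_i$ are distinct. Regard $a,b$ as diagonal matrices, and put $M=UbU^\dagger$. Define
$$\langle\,\cdots\rangle=\int(dU)\,e^{nt\,{\rm Tr}(aM)}(\det U)^*(\cdots).$$
For $\tau\in S_n$, let $U_\tau=\prod_iU_{i\tau(i)}$ and $\psi_\tau(t)=n!\,{\rm sgn}(\tau)\langle U_\tau\rangle$. Since $|\det U|=1$, the average of $\psi_\tau$ over $S_n$ is $I_n(ta,b)$. At $t=0$, permuting columns shows that all $\psi_\tau$ are equal, so $\psi_\tau(0)=1$.

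For $i\ne k$, let $U_\tau^{ik}$ be $U_\tau$ with the factor $U_{i\tau(i)}$ replaced by $U_{k\tau(i)}$. Unitarity gives $MU=Ub$, and therefore
$$M_{ii}U_\tau=b_{\tau(i)}U_\tau-\sum_{k\ne i}M_{ik}U_\tau^{ik}. \tag{8}$$

By invariance, an integral is unchanged under $\delta U=\Omega U$, $\delta U^\dagger=-U^\dagger\Omega$ for anti-Hermitian $\Omega$. By linearity this holds for all complex $\Omega$. Take $\Omega$ to be the matrix unit at position $(k,i)$. The determinant is unchanged, and $\delta\,{\rm Tr}(aM)=(a_k-a_i)M_{ik}$. Applying this to $\langle U_\tau^{ik}\rangle$ gives
$$nt(a_i-a_k)\langle M_{ik}U_\tau^{ik}\rangle=\langle U_\tau\rangle+\langle U_{\tau\circ(ik)}\rangle. \tag{9}$$

Multiply (8) by $nta_i$, sum over $i$, and use (9). The denominators disappear because $a_i/(a_i-a_k)+a_k/(a_k-a_i)=1$. The result, with $\theta=1$, is
$$t\frac{d\psi}{dt}=\theta H(t)\psi,\qquad (H(t)\psi)_\tau=tV_\tau\psi_\tau+\sum_{i<k}\big(\psi_{\tau\circ(ik)}-\psi_\tau\big), \tag{10}$$
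where $V_\tau=n\sum_ia_ib_{\tau(i)}$. It extends to all $a$ by continuity. Appendix A gives the same system, with the same initial value and average, for every $\theta>0$.

### B. The largest eigenvalue

The matrix $H(t)$ is symmetric and irreducible, with non-negative off-diagonal entries. Let $E(t)$ be its largest eigenvalue. We shall show that
$$\log I_n(a,b)=\theta\int_0^1E(t)\frac{dt}t+O(n^{3/2}\log n). \tag{11}$$

Adding a constant to $V$ changes both sides equally, so assume $0\le V\le Cn^2$. Then $E(0)=0$, and $E$ is non-decreasing with slope at most $Cn^2$. Use the $L^2$ norm of the uniform probability on $S_n$. By (10), $t\,d\log\|\psi\|/dt\le\theta E(t)$. Since $I_n\le\|\psi(1)\|$, the upper bound follows.

For the lower bound, note that (10) preserves componentwise inequalities. Constants are subsolutions, so $\psi\ge1$. Let $J=\lceil\sqrt n\rceil$ and $t_m=m/J$. Let $\phi$ be the positive eigenvector of $H(t_m)$, with largest component 1. The eigenvalue equation gives $\phi_{\tau\circ(ik)}\le(C+1)n^2\phi_\tau$. Any two permutations differ by fewer than $n$ transpositions, so $\min\phi\ge e^{-O(n\log n)}$.

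For $t\ge t_m$, the vector $(t/t_m)^{\theta E(t_m)}\phi$ is a subsolution of (10). Hence
$$\log\min\psi(t_{m+1})\ge\log\min\psi(t_m)+\theta E(t_m)\log\frac{t_{m+1}}{t_m}-O(n\log n).$$
Sum over $1\le m<J$. The sum of the terms $E(t_m)\log(t_{m+1}/t_m)$ differs from the integral in (11) by at most $Cn^2(1+\log J)/J$. This proves (11).

### C. Finitely many eigenvalues

Suppose the entries of $a$ and $b$ take only the values $A_i$ and $B_j$, with frequencies tending to $\mu_i$ and $\nu_j$. We claim that
$$\frac{E(t)}{n^2}\to e(t)\equiv\max_{Q\ {\rm admissible}}\Big[tT+\tfrac12(X-1)\Big]. \tag{12}$$

Associate with $\tau$ the table $N_{ij}=\#\{m:a_m=A_i,\ b_{\tau(m)}=B_j\}$. Let $\omega(N)=\prod\sqrt{N_{ij}!}$. The number of permutations with table $N$ is proportional to $\omega^{-2}$. For any function $\chi$ of the table,
$$\frac{H(\chi\omega)}{\omega}=\Big(tn\sum_{i,j}A_iB_jN_{ij}-\frac{n^2}2\Big)\chi(N)+\frac12\sum_{i,j,k,l}c_{ijkl}\,\chi(N^{ijkl}). \tag{13}$$
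Here $N^{ijkl}$ is obtained by removing a unit from each of the cells $(i,j),(k,l)$ and adding one to each of $(i,l),(k,j)$. The coefficient $c_{ijkl}$ is $N_{ij}N_{kl}$ if $i=k$ or $j=l$. Otherwise it is $\sqrt{N_{ij}N_{kl}(N_{il}+1)(N_{kj}+1)}$.

For $\chi=1$, the right side of (13) is $n^2[tT+\frac12(X-1)]+O(n^{3/2})$, evaluated at $Q_{ij}=\sqrt{N_{ij}/n}$. The Perron–Frobenius bound $E\le\max(H\omega/\omega)$ gives the upper bound in (12).

For the lower bound, fix a positive admissible $Q$. Let $\chi$ be the indicator of the tables with $|N_{ij}-nQ_{ij}^2|\le\sqrt n$ for $i<p$, $j<q$. The Rayleigh quotient of $\chi\omega$ is the average of (13) over this box. All but a fraction $O(n^{-1/2})$ of its tables have every neighbour in the box. The quotient is therefore $n^2[tT+\frac12(X-1)+o(1)]$. Positive admissible matrices are dense, so (12) follows.

By (11) and dominated convergence,
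$$F(\mu,\nu)=\int_0^1e(t)\frac{dt}t. \tag{14}$$

For general $a,b$, arrange the entries in increasing order, which does not affect $E$. Changing $(a,b)$ to $(a',b')$ changes $E(t)$ by at most a constant times $tn\sum_i(|a_i-a_i'|+|b_i-b_i'|)$. Approximation by finite spectra now shows that the limit (2) always exists and is independent of $\theta$. It also shows that $F$ is weakly continuous on measures supported in a fixed interval.

## IV. SOLUTION OF THE FINITE PROBLEM

For positive $Q$, let $\Lambda_{ij}=(QQ^TQ)_{ij}/Q_{ij}$. This is the derivative of $X/2$ with respect to $Q_{ij}^2$. Eq. (6) reads
$$\Lambda_{ij}=f_i+g_j-A_iB_j .$$
With $tA$ in place of $A$, this is the Lagrange condition for (12).

Adding a constant to $A$ does not affect criticality, and it changes $F$ and $T$ equally. We may therefore assume $A_i>0$.

### A. Critical matrices are Cauchy matrices

Given $\sigma_i,\rho_j>0$, a real number $W_0$, and points with $x_i<y_j$ for all $i,j$, define
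$$Z(\zeta)=\sum_j\frac{\rho_j^2}{y_j-\zeta},\qquad W(\zeta)=W_0+\sum_i\frac{\sigma_i^2}{\zeta-x_i}.$$

**Lemma 1.** *Let the $A_i$ be positive, but not necessarily distinct. Then $Q$ is critical if and only if, for some such data,*
$$Q_{ij}=\frac{\sigma_i\rho_j}{y_j-x_i},\qquad A_i=Z(x_i),\qquad B_j=W(y_j). \tag{15}$$
*Under the normalization $\sum\sigma_i^2=1$, $x_1=0$, the data are unique and depend continuously on $(Q,A,B)$.*

*Proof.* Assume (15). Then
$$\Lambda_{ij}=\sum_{k,l}\frac{\sigma_k^2\rho_l^2\,(y_j-x_i)}{(y_l-x_i)(y_l-x_k)(y_j-x_k)}.$$
Substitute $y_j-x_i=(y_j-x_k)+(y_l-x_i)-(y_l-x_k)$. This gives (6) with $f_i=P_1(x_i)$ and $g_j=P_2(y_j)$, where
$$P_1(\zeta)=\sum_j\frac{B_j\rho_j^2}{y_j-\zeta},\qquad P_2(\zeta)=\sum_i\frac{A_i\sigma_i^2}{\zeta-x_i}. \tag{16}$$

Conversely, let $Q$ be critical. The largest eigenvalue $-W_0$ of $Q^TA^{-1}Q-B$ is simple and has a positive eigenvector. Hence the solutions of
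$$A\sigma=Q\rho,\qquad (B-W_0)\rho=Q^T\sigma \tag{17}$$
form a line, spanned by a positive pair $(\sigma,\rho)$.

Put $K_1=W_0A+S-f$ and $K_2=R-g$. Let $\Gamma=QQ^TQ+AQB-fQ-Qg$, which vanishes by (6). Using (17), one finds
$$AK_1\sigma+QK_2\rho=\Gamma\rho,\qquad (B-W_0)K_2\rho+Q^TK_1\sigma=\Gamma^T\sigma .$$
So $(K_1\sigma,-K_2\rho)$ also solves (17), and is a multiple of $(\sigma,\rho)$. For $\Delta=\sigma\rho^T$, this means $K_1\Delta+\Delta K_2=0$. Since $Q\Delta^TQ=A\Delta(B-W_0)$, the last equation can be written
$$\Lambda_{ij}\Delta_{ij}-(S\Delta)_{ij}-(\Delta R)_{ij}+(Q\Delta^TQ)_{ij}=0 .$$
Set $\Delta_{ij}=Q_{ij}d_{ij}$, multiply by $\Delta_{ij}$, and sum. After symmetrizing in $i,k$ and in $j,l$, we get
$$\sum_{i,j,k,l}Q_{ij}Q_{kj}Q_{kl}Q_{il}\,(d_{ij}-d_{kj}-d_{il}+d_{kl})^2=0 .$$
Every term must vanish, so $d_{ij}=y_j-x_i$ for some $x,y$. Then (17) gives the rest of (15).

Finally, any representation (15) satisfies (17), so its $\rho$ is the positive eigenvector. This proves uniqueness and continuity. ∎

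The sums of $Q_{ij}^2$ along rows and columns are now
$$\mu_i=\sigma_i^2Z'(x_i),\qquad \nu_j=-\rho_j^2W'(y_j). \tag{18}$$

### B. Uniqueness

Let a dot denote a variation of the data, with $\zeta$ fixed. Then
$$\dot WZ'-\dot ZW'=\sum_i\Big[\frac{\dot A_i\sigma_i^2}{(\zeta-x_i)^2}+\frac{\dot\mu_i}{\zeta-x_i}\Big]+\sum_j\Big[\frac{\dot B_j\rho_j^2}{(\zeta-y_j)^2}-\frac{\dot\nu_j}{\zeta-y_j}\Big]. \tag{19}$$
To check this when the poles are distinct, note that both sides vanish at infinity. The double poles agree by (15). The residues agree by (18), because the left side equals $(WZ')^{\textstyle\cdot}-(W\dot Z)'$.

**Lemma 2.** *Consider the map from normalized data to the space of $(A,B,\mu,\nu)$ with $\sum\mu_i=\sum\nu_j$. It is a local analytic diffeomorphism wherever the $A_i$ are distinct and the $B_j$ are distinct.*

*Proof.* Both spaces have dimension $2p+2q-1$. For a variation in the kernel of the differential, (19) gives
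$$\dot Z/Z'=\dot W/W'\equiv Y .$$
The first expression is regular at each $y_j$, and the second at each $x_i$. Any other finite pole of $Y$ would be a common zero of $Z'$ and $W'$.

Suppose $\zeta$ lies outside the closed disc with diameter $[\min y_j,\max y_j]$. This segment then subtends less than a right angle at $\zeta$. The numbers $(y_j-\zeta)^{-2}$ lie in an open half-plane, so $Z'(\zeta)\neq0$. Likewise, the zeros of $W'$ lie in the disc with diameter $[\min x_i,\max x_i]$. The two discs are disjoint, so $Y$ is a polynomial.

At infinity $\dot Z/Z'=O(\zeta)$, so $Y=c_0+c_1\zeta$. The poles of $\dot W=YW'$ give $\dot x_i=-Y(x_i)$ and $2\dot\sigma_i=-c_1\sigma_i$. The normalization forces $c_1=c_0=0$. Thus $\dot Z=\dot W=0$, and the variation is zero. ∎

Call the masses *generic* if no non-empty proper subset of the $\mu_i$ has the same sum as a subset of the $\nu_j$. Generic masses are dense.

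**Lemma 3.** *For generic masses and each $t\ge0$, exactly one admissible matrix $Q(t)$ is critical for $(tA,B)$. It attains the maximum in (12), and it is analytic in $t$.*

*Proof.* Suppose an admissible matrix has the property
$$Q_{ij}=0\ \Longrightarrow\ (QQ^TQ)_{ij}=0 . \tag{20}$$
Join row $i$ to column $j$ when $Q_{ij}>0$. By (20), every component of this graph is complete bipartite. The rows and columns of a component have equal total mass, so there is only one component. Hence $Q$ is positive.

A maximizer has property (20). Otherwise, replacing $Q_{ij}^2$ by $(1-\epsilon)Q_{ij}^2+\epsilon\mu_i\nu_j$ would gain a multiple of $\sqrt\epsilon$ in $X$, at a cost $O(\epsilon)$. So maximizers are positive, and therefore critical.

Next take any admissible critical matrix, with $t$ bounded. Since $\Lambda_{ij}=f_i+g_j-tA_iB_j$,
$$\sum\mu_i\nu_j\Lambda_{ij}=\sum Q_{ij}^2\Lambda_{ij}+O(t)=X+O(t).$$
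Here $X\le1$ and $\Lambda_{ij}>0$, so the $\Lambda_{ij}$ are bounded. Limits of such matrices therefore satisfy (20), and are positive. Thus the admissible critical matrices form a compact set over each compact range of $t$. By Lemmas 1 and 2, their number is finite and locally constant for $t>0$, and they vary analytically.

At $t=0$, apply Lemma 1 with $A$ equal to the identity, which only changes $g$. All $x_i$ coincide, so $Q$ has rank one and $Q_{ij}^2=\mu_i\nu_j$. Near this point, write $Q_{ij}^2=\mu_i\nu_j(1+\gamma_{ij})$. On admissible matrices,
$$X=1-\tfrac12\sum\mu_i\nu_j\gamma_{ij}^2+O(\gamma^3),$$
so the point is non-degenerate. By compactness and the implicit function theorem, the number of critical matrices is 1 for small $t$. It is therefore 1 for all $t$. ∎

### C. Integration over the coupling

We now carry out the integral (14) for generic masses. Absorb $t$ into $A$, and let the dot mean $t\,d/dt$ along $Q(t)$. Thus $\dot A=A$, while $B,\mu,\nu$ are constant. Since $Q(t)$ is the maximizer,
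$$e=T+\tfrac12(X-1),\qquad \dot T+\tfrac12\dot X=T. \tag{21}$$

For real $\zeta$, let $h(\zeta)=\sum\mu_i\log|\zeta-x_i|-\sum\nu_j\log|\zeta-y_j|$. Partial fractions give
$$WZ'=h'+P_1',\qquad ZW=P_1+P_2. \tag{22}$$
The left side of (19) is therefore $(\dot h+\dot P_1-W\dot Z)'$, and its right side is $-P_2'$. Integrating from infinity gives the first of the following identities, and (22) turns it into the second:
$$\dot h+\dot P_1-W\dot Z+P_2=0,\qquad \dot h-\dot P_2+Z\dot W+P_2=0. \tag{23}$$
By (22), both remain true if the dot is taken at fixed $\zeta-x_i$ or at fixed $\zeta-y_j$.

Define
$$\xi_i=\mu_i\log\sigma_i^2+\lim_{\zeta\to x_i}\big(h-\mu_i\log|\zeta-x_i|\big),$$
$$\eta_j=\nu_j\log\rho_j^2-\lim_{\zeta\to y_j}\big(h+\nu_j\log|\zeta-y_j|\big).$$
Use the first identity of (23) at fixed $\epsilon=\zeta-x_i$, and write $W=\sigma_i^2/\epsilon+W_i+O(\epsilon)$. By (18),
$$\dot Z=A_i+\epsilon\,(\mu_i/\sigma_i^2)^{\textstyle\cdot}+O(\epsilon^2).$$
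The constant term of $W\dot Z$ is thus $A_iW_i-2\mu_i\dot\sigma_i/\sigma_i$. That of $P_2=ZW-P_1$ is $A_iW_i+\mu_i-f_i$. In the second identity, taken at fixed $\zeta-y_j$, the constant term of $Z\dot W$ is $-2\nu_j\dot\rho_j/\rho_j$. With $f,g$ as in (16), we obtain
$$\dot\xi_i=f_i-\dot f_i-\mu_i,\qquad \dot\eta_j=g_j-\dot g_j .$$

Let $K=\sum\mu_i\xi_i+\sum\nu_j\eta_j$. Eq. (6) implies $\sum\mu_if_i+\sum\nu_jg_j=X+T$. Together with (21), this gives
$$\dot K=X-\tfrac12\dot X-\sum\mu_i^2. \tag{24}$$

It remains to relate $K$ to $\mathcal L$. We have $S_{ii}=\mu_i$ and $R_{jj}=\nu_j$. Off the diagonal, (15) gives
$$S_{ik}=\sigma_i\sigma_k\frac{A_i-A_k}{x_i-x_k},\qquad R_{jl}=\rho_j\rho_l\frac{B_j-B_l}{y_l-y_j}.$$
Substituting these in the definition of $\mathcal L$,
$$2\mathcal L=K-\sum_{i\ne k}\mu_i\mu_k\log|A_i-A_k|+(\text{terms independent of }t).$$
Hence (24) yields $2\dot{\mathcal L}=X-1-\frac12\dot X$. Using (21) once more,
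$$\big[T-\tfrac34(1-X)+\mathcal L\big]^{\textstyle\cdot}=e .$$
The bracket vanishes at $t=0$, where $Q_{ij}^2=\mu_i\nu_j$. By (14), this proves (7) for generic masses.

For arbitrary masses, Lemma 2 shows that an admissible critical matrix persists when the masses are perturbed to generic ones. Eq. (7) follows by continuity. Two distinct critical matrices would both persist, contradicting Lemma 3. This proves Theorem 2 apart from existence, which is settled in Sec. V D.

## V. ARBITRARY SPECTRA

Denote the right side of (5) by $\Phi$. Call a configuration *simple* if it has one sheet and its measures $s,r$ have finite support.

### A. Simple configurations

Let $s=\sum s_i\delta_{u_i}$ and $r=\sum r_j\delta_{v_j}$. Put
$$Q_{ij}=\frac{\sqrt{s_ir_j}}{\cosh(u_i-v_j)},\qquad A_i=z(u_i),\qquad B_j=w(v_j).$$
This matrix is admissible for the spectra which the configuration represents. With $\alpha_1=u_i-v_l$, $\alpha_2=v_l-u_k$ and $\alpha_3=u_k-v_j$,
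$$\Lambda_{ij}=\sum_{k,l}s_kr_l\frac{\cosh(\alpha_1+\alpha_2+\alpha_3)}{\cosh\alpha_1\cosh\alpha_2\cosh\alpha_3}=\sum_{k,l}s_kr_l\Big(1+\sum_{m<m'}\tanh\alpha_m\tanh\alpha_{m'}\Big).$$
Only the term containing $\alpha_1$ and $\alpha_3$ depends on both $i$ and $j$. It sums to $-(A_i-c)(B_j-c')$, so $Q$ is critical.

For the two points $(u_i,v_j)$ and $(u_k,v_l)$,
$$\kappa=\frac{Q_{il}Q_{kj}}{Q_{ij}Q_{kl}},\qquad G=\frac{S_{ik}R_{jl}}{Q_{il}Q_{kj}}.$$
Therefore $\mathbb E\,zw=T$, $\mathbb E\,\kappa=X$ and $\mathbb E\log G=-2\mathcal L$. By (7), $\Phi=F$ for every simple configuration.

Conversely, every admissible critical matrix comes from a simple configuration with
$$A_1-1\le z\le A_p+1,\qquad B_1-1\le w\le B_q+1. \tag{25}$$
To see this, shift $A$ so that $A_1=1$, and apply Lemma 1. Since $\|Q\|\le1$, the definition of $W_0$ gives $W_0\ge B_1-1$.

Between $\max x_i$ and $\min y_j$, the function $Z$ increases from $A_p$ to infinity. Translate $\zeta$ so that the value $A_p+1$ is taken there at $\zeta=0$. The vectors $\hat\sigma_i=\sigma_i/|x_i|$ and $\hat\rho_j=\rho_j/y_j$ satisfy
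$$Q\hat\rho=(Z(0)-A)\hat\sigma,\qquad Q^T\hat\sigma=(W(0)-B)\hat\rho .$$
The first equation gives $\|\hat\sigma\|\le\|\hat\rho\|$, and the second then gives $W(0)\le B_q+1$. Now set
$$x_i=-e^{-2u_i},\qquad y_j=e^{-2v_j},\qquad s_i=\frac{\sigma_i^2}{2|x_i|},\qquad r_j=\frac{\rho_j^2}{2y_j}.$$
The functions $z(u)=Z(-e^{-2u})$ and $w(v)=W(e^{-2v})$ have the form (3) and obey (25). The associated matrix is $Q$.

### B. Passage to the limit

Consider simple configurations, indexed by $m$, with $|z^m|,|w^m|\le C$. The total masses $|r^m|$ and $|s^m|$ are then at most $C$.

We say that they *converge* to a configuration if each sheet $k$ of the latter has a sequence of shifts $d_k^m$ with two properties.

1. If $k$ precedes $l$, then $d_l^m-d_k^m\to+\infty$.
2. With the origins of $u$ and $v$ moved to $d_k^m$, the measures $s^m,r^m$ converge vaguely to $s_k,r_k$, and $z^m,w^m$ converge locally uniformly to $z_k,w_k$.

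**Lemma 4.** *Under this convergence, the represented spectra converge weakly and $\Phi$ converges.*

*Proof.* After the $k$th shift, $\pi^m$ converges vaguely to $\pi_k$. The limit has total mass 1. So, for large $m$, finitely many bounded windows carry all but an arbitrarily small part of $\pi^m$.

Within one window, (4) converges uniformly to a positive function. This is because the kernels in $D_r,D_s$ vanish at infinity and the masses are bounded. For points in different windows, $\kappa\to0$ and $G$ tends to $(z-\tilde z)(w-\tilde w)>0$. Hence $(z,w,\kappa,\log G)$ converges in law.

It remains to prove uniform integrability. For a configuration with one sheet, (3) gives
$$\mathbb E\,\kappa^2=1,\quad \mathbb E\cosh^2(u-v)=|s||r|,\quad \mathbb E\frac1{z'(u)}=|s|,\quad \mathbb E\frac1{w'(v)}=|r| .$$
The inequality $\cosh(\alpha+\alpha')\le2\cosh\alpha\cosh\alpha'$ shows that $D_r\cosh(u-\tilde u)$ lies between $z'(u)/2$ and $2|r|$. The analogous bound holds for $D_s$. Applying the same inequality to the last two factors of (4), we get
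$$\frac{z'(u)w'(v)}{16\cosh^2(\tilde u-\tilde v)}\le G\le16\,|s||r|\cosh^2(\tilde u-\tilde v).$$
So $\kappa$ and $\log G$ are bounded in $L^2$, uniformly in $m$. ∎

### C. Evaluation and existence

**Proof of Theorem 1(b).** We show that every configuration is a limit of simple ones.

Keep finitely many sheets, and approximate their measures by finitely supported ones of the same mass. Place them on one line, in order and far apart. Between consecutive sheets $k,l$, insert an atom of $r$ of mass $\frac12(\inf z_l-\sup z_k)$ and an atom of $s$ of mass $\frac12(\inf w_l-\sup w_k)$. Put these atoms far from each other and from everything else. Choose $c,c'$ to match $\inf z$ and $\inf w$ on the first sheet.

As the distances grow and the approximations improve, $z$ and $w$ converge to the required functions near each retained sheet. They stay within the original bounds. The inserted atoms carry vanishing $\pi$-mass.

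Now retain more and more sheets, and take a diagonal sequence. To normalize $\pi$, multiply $s$ and $w$ by a factor, which tends to 1. Since $\Phi=F$ for simple configurations, Lemma 4 and the continuity of $F$ give (5). ∎

**Proof of Theorem 1(a).** Approximate $\mu,\nu$ by finite spectra with generic masses, inside a fixed interval. By Lemma 3 and (25), these are represented by uniformly bounded simple configurations. We extract a limit by concentration-compactness [18].

List the intervals $[d,d+1)$, $d\in\mathbb Z$, in order of decreasing $s^m$-mass, with left endpoints $d_1^m,d_2^m,\dots$. The $J$th interval has mass at most $C/J$. Along a subsequence, each difference $d_J^m-d_{J'}^m$ is eventually constant or tends to $\pm\infty$. This divides the indices into a totally ordered family of classes.

Take one sequence of shifts from each class. Along a further subsequence, the shifted measures converge vaguely. The shifted functions are bounded and uniformly Lipschitz, so they may be assumed to converge locally uniformly. Their derivatives are convolutions of the measures with $\cosh^{-2}$, so the limits have the form (3). The ordering condition follows from monotonicity.

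No $\pi$-mass is lost. Indeed, $\cosh^{-2}$ is summable over unit intervals and $|r^m|\le C$. The probability that $u$ lies outside the first $J$ intervals is therefore $O(1/J)$, uniformly in $m$. The probability that $|u-v|>L$ is at most $C^2/\cosh^2L$.

After discarding the classes with $\pi_k=0$, we have a configuration. By Lemma 4 it represents $(\mu,\nu)$. ∎

### D. When one sheet suffices

Suppose sheet $k$ precedes some other sheet, and let $z_*=\sup z_k$ and $w_*=\sup w_k$. Both $\mu((-\infty,z_*])$ and $\nu((-\infty,w_*])$ equal the total mass of the sheets up to $k$. This is a common value of the distribution functions in $(0,1)$.

Moreover, $z_*$ lies strictly between the extreme points of the support of $\mu$. Since $\cosh^{-2}\le2(1-\tanh)$, we have $z_k'\le2(z_*-z_k)$. Hence
$$\mu\big((z_k(u),z_*)\big)=\int_{(u,\infty)}z_k'\,ds_k\le2\,\big(z_*-z_k(u)\big)\,s_k\big((u,\infty)\big).$$
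The last factor tends to zero as $u\to\infty$. So $\mu$ cannot have a density bounded away from zero near $z_*$. The same applies to $\nu$ near $w_*$. This proves Theorem 1(c).

Under the partial-sum condition of Theorem 2, a representing configuration therefore has one sheet. Since $z$ and $w$ are strictly increasing, it is simple. Sec. V A then supplies an admissible critical matrix, which completes the proof of Theorem 2.

## VI. CONCLUSION

The invariant method turns the Itzykson–Zuber integral into a linear system with non-negative transition rates, in which no cancellations occur. At large $n$, for finite spectra with generic masses, this system is governed by a Cauchy matrix, and the integral over the coupling can be done exactly. Passing to limits gives the parametric formula (5) for all bounded real spectra.

The positivity used here is lost at complex coupling. That case, and the corrections to the leading order in $n$, are not addressed.

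## APPENDIX A: GENERAL DYSON INDEX

For $\theta>0$, the Dunkl kernel [19] is the unique entire function $\mathcal E(x,b)$ with $\mathcal E(0,b)=1$ and
$$\frac{\partial\mathcal E}{\partial x_i}+\theta\sum_{k\ne i}\frac{\mathcal E(x,b)-\mathcal E((ik)x,b)}{x_i-x_k}=b_i\,\mathcal E,\qquad 1\le i\le n. \tag{A1}$$
We define $I_n(a,b)$ as the average of $\mathcal E(x,b)$ over all permutations $x$ of $\theta na$. For $\theta=\frac12,1,2$, this equals the integral (1) over $O(n)$, $U(n)$ and $Sp(n)$ respectively. See [6, Sec. 2.2].

Define $x^\tau$ by $x^\tau_{\tau(i)}=\theta nt\,a_i$, and put $\psi_\tau(t)=\mathcal E(x^\tau,b)$. Multiplying (A1) by $x_i$ and summing over $i$ gives
$$t\frac{d\psi_\tau}{dt}+\theta\sum_{i<k}\big(\psi_\tau-\psi_{(ik)\circ\tau}\big)=\theta tV_\tau\psi_\tau .$$
The set of transpositions is invariant under conjugation, so this is (10). Also $\psi_\tau(0)=1$, and the average of $\psi_\tau(t)$ is $I_n(ta,b)$. Nothing else about the integral is used after Sec. III A.
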